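# The information complexity of multiclass and partial concept learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much conditional mutual information (CMI) is needed to learn a class that has a predictor with at most $d$ leave-one-out mistakes. Reaching empirical risk $\varepsilon$ on $n$ examples costs $\Theta\big(d\log\frac{1}{\varepsilon+d/n}\big)$ nats in the worst case. The lower bound holds for all learners, including improper and randomized ones, on a partial class of VC dimension $d$ and on a multiclass class of DS dimension $d$. Hence the $O(d)$ bound that Steinke and Zakynthinou conjectured for binary classes fails in both settings, and the CMI bound cannot certify the achievable rate $d/n$. The proof measures information in predictions: polynomially many black-box queries to a classifier of risk $\alpha$ identify $d\log_2\frac1{4\alpha}$ of its training examples. In contrast, the information in the predictions on the supersample alone can always be made $O(d)$.

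## 1 Introduction

The CMI framework of Steinke and Zakynthinou [18] bounds the generalization gap by how much the output of a learner reveals about which half of a supersample was used for training. Steinke and Zakynthinou [19] conjectured that every binary class of VC dimension $d$ can be learned with CMI $O(d)$, which would give the optimal realizable rate $d/n$. Haghifam et al. [13] refuted the realizable conjecture for proper learners. They also raised the broader question of whether CMI can serve as a unified framework for realizable learning.

Leave-one-out guarantees are the natural test for that question. They give the rate $d/n$ for binary classes [16]. They are also the basic tool for multiclass and partial concept classes, where uniform convergence fails [2, 7, 10]. If a class has a predictor that makes at most $d$ leave-one-out mistakes, does it have a learner with CMI $O(d)$? To our knowledge, the best general bounds were $\Omega(d)$ and $O(d\log^2 n)$, the latter through sample compression. Lower bounds are difficult because an improper learner may represent its output in any way it likes.

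We answer the question negatively and find the exact order of the cost (Sec. 2). We use the idea of Harutyunyan et al. [15] that information can be measured in the predictions of a learner instead of its weights. They use it to tighten upper bounds on the generalization gap. We use it for a lower bound, since whatever can be extracted from predictions is present in every representation of the output.

In Sec. 3 we construct classes on which the predictions of any accurate classifier, at suitably chosen inputs, expose many training examples. In Sec. 4 we give a learner that matches the lower bound, and we show that the logarithm disappears if predictions are observed only on the supersample. Sec. 5 draws consequences for generalization bounds and sample compression.

We do not settle the improper version of the conjecture for total binary classes. Our result shows that a proof of it must use more than the leave-one-out property of these classes.

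## 2 Weight-based information and leave-one-out learning

This section fixes the setting and states the main result. Proofs are collected in Appendix A.

**Preliminaries.** The input space $\mathcal X$ and the label space $\mathcal Y$ are countable, and logarithms are natural unless a base is shown. A *class* $\mathcal C$ is a set of partial functions from $\mathcal X$ to $\mathcal Y$. A sequence of examples is *realizable* if some $c\in\mathcal C$ is defined and correct on all of them. A distribution $\mathcal D$ is realizable if its finite i.i.d. samples are almost surely realizable.

We consider two kinds of classes.

- A *partial class* has $\mathcal Y=\{0,1\}$. Its VC dimension is the largest number of inputs all of whose labelings are realizable.
- A *multiclass class* consists of total functions. Its DS dimension is the largest $k$ for which its restriction to some $k$ inputs contains a *pseudo-cube*. This is a finite nonempty set of patterns in which every pattern has, for every $i\in[k]$, a neighbor differing from it exactly in coordinate $i$.

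The supersample $\tilde Z\sim\mathcal D^{n\times2}$ is indexed by *positions* $(i,b)\in[n]\times\{0,1\}$. An independent uniform $S\in\{0,1\}^n$ selects the *training positions* $(i,S_i)$. We call the others *ghost positions*.

A learner $A$ with independent randomness $R$ outputs $W=A(\tilde Z_S,R)$, which determines a classifier $h_W:\mathcal X\to\mathcal Y$. Randomized classifiers are covered, because appending an independent seed to $W$ adds no information about $S$. We write $\mathcal L(W)$ and $\mathcal L_{\rm emp}(W)$ for the population and empirical zero-one risks. With $\tilde X$ denoting the $2n$ inputs of $\tilde Z$, the weight-based measure [18] and the prediction-based measure [15] are

$$
\mathrm{CMI}_{\mathcal D}(A)=I(W;S\mid\tilde Z),\qquad f\text{-}\mathrm{CMI}_{\mathcal D}(A)=I(h_W(\tilde X);S\mid\tilde Z).
$$

Both the upper and the lower bound use the following form of the fast-rate inequality.

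**Lemma 1** (Steinke and Zakynthinou [18]). *Let $S$ be uniform on $\{0,1\}^n$, let $V$ be any random variable, and let $w\in[0,1]^{n\times2}$ be a function of $V$. Then*

$$
\mathbb E\sum_{i}w_{i,1-S_i}\le 2\,\mathbb E\sum_i w_{i,S_i}+3I(V;S).
$$

Conditioning on $\tilde Z$ and taking $w$ to be the losses of $h_W$ gives

$$
\mathbb E\,\mathcal L(W)\le 2\,\mathbb E\,\mathcal L_{\rm emp}(W)+\tfrac3n\, f\text{-}\mathrm{CMI}_{\mathcal D}(A)\le 2\,\mathbb E\,\mathcal L_{\rm emp}(W)+\tfrac3n\,\mathrm{CMI}_{\mathcal D}(A).\tag{1}
$$

### 2.1 Leave-one-out guarantees

**Definition 2.1.** A class has *leave-one-out number* at most $d$ if there is a deterministic map $B$ from finite samples to classifiers such that, for every realizable sequence $z=((x_i,y_i))_{i\le m+1}$ of any length,

$$
\#\{i: B(z_{-i})(x_i)\ne y_i\}\le d .
$$

By exchangeability, every realizable distribution $\mathcal D$ then satisfies

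$$
\Pr_{Z\sim\mathcal D^m,\ (X,Y)\sim\mathcal D}\big[B(Z)(X)\ne Y\big]\le\frac d{m+1}.\tag{2}
$$

The one-inclusion graph predictor shows that total and partial binary classes of VC dimension $d$ have leave-one-out number at most $d$ [2, 16]. For multiclass classes, this number is governed by the density of the one-inclusion hypergraph [10].

### 2.2 The cost of a leave-one-out guarantee

Define the *information complexity*

$$
\mathrm{IC}(\mathcal C,n,\varepsilon)=\inf_A\ \sup_{\mathcal D\text{ realizable}}\mathrm{CMI}_{\mathcal D}(A),
$$

where $A$ ranges over all learners with $\mathbb E\,\mathcal L_{\rm emp}(W)\le\varepsilon$ under every realizable distribution.

**Theorem 2.1.** *Let $n,d\ge1$ and $\varepsilon\ge0$ satisfy $\gamma:=\varepsilon+d/n\le1/2$.*

*(a) Every class $\mathcal C$ with leave-one-out number at most $d$ has*

$$
\mathrm{IC}(\mathcal C,n,\varepsilon)\le 210\,d\,\big(4\log_2(4/\gamma)+1\big).
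$$

*(b) There are a partial class $\mathcal P_d$ of VC dimension $d$ and a multiclass class $\mathcal M_d$ of DS dimension $d$, both with leave-one-out number at most $d$, such that*

$$
\mathrm{IC}(\mathcal C,n,\varepsilon)\ge\frac d2\log\frac1{12\gamma}\qquad\text{for }\mathcal C\in\{\mathcal P_d,\mathcal M_d\}.
$$

*These classes do not depend on $n$ or $\varepsilon$.*

For $\gamma\le1/144$, both bounds are of order $d\log(1/\gamma)$. The two conjectures in [19] allow empirical risk $O(d/n)$ and excess empirical risk $O(\sqrt{d/n})$, respectively. At either accuracy, the lower bound is $\Omega(d\log(n/d))$ once $n/d$ is large. Thus neither conjecture extends to partial or multiclass classes, even for improper learners and $d=1$.

## 3 Tracing training examples from predictions

In our construction, every example carries the labels of half of the other examples. The halves are arranged as a tournament, so of any two examples one reveals the label of the other. This makes learning easy. However, $k$ examples leave about a $2^{-k}$ fraction of the labels unknown, so an accurate classifier must depend on many examples. We show that its predictions reveal which ones.

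Let $q\equiv3\pmod4$ be a prime, and let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. Put

$$
N(u)=\{v\in\mathbb F_q:\chi(v-u)=1\}.
$$

Then $u\notin N(u)$, and for $u\ne v$ exactly one of $v\in N(u)$ and $u\in N(v)$ holds. This is the Paley tournament.

**Definition 3.1.** An input is a tuple $(q,j,u,t)$ consisting of such a prime $q$, a *block* $j\in[d]$, a *name* $u\in\mathbb F_q$ and a *table* $t\in\{0,1\}^{N(u)}$. For each $q$ and each $\sigma=(\sigma_1,\dots,\sigma_d)$ with $\sigma_j\in\{0,1\}^{\mathbb F_q}$, let

$$
x_\sigma(j,u)=\big(q,j,u,\sigma_j|_{N(u)}\big),\qquad c_\sigma\big(x_\sigma(j,u)\big)=\sigma_j(u),
$$

and leave $c_\sigma$ undefined on all other inputs.

The class $\mathcal P_d$ consists of all the $c_\sigma$, over all $q$. The class $\mathcal M_d$ is obtained by giving each $c_\sigma$ its own new label $\langle\sigma\rangle$ wherever it is undefined. The distribution $\mathcal D_\sigma$ is uniform on the $dq$ examples $(x_\sigma(j,u),\sigma_j(u))$. It is realizable for both classes.

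**Proposition 1.** *The VC dimension of $\mathcal P_d$ and the DS dimension of $\mathcal M_d$ equal $d$. Both classes have leave-one-out number at most $d$.*

A *tracer* is a randomized procedure that is given $\mathcal D_\sigma$ and $\tilde Z$, queries $h_W$ at inputs of its choice, and outputs a set $J$ of positions. It sees neither $S$ nor $W$, and it does not know the learner.

**Theorem 3.1.** *Let $n,d\ge1$ and $\delta\in(0,1/2)$, and let $q$ be sufficiently large in terms of these parameters. There is a tracer making $O(n^4\log(n/\delta))$ queries such that the following holds for every learner. If $\sigma$ is uniform and $\tilde Z\sim\mathcal D_\sigma^{n\times2}$, then with probability at least $1-\delta$ the set $J$ contains only training positions and*

$$
\mathcal L(W)\ge\tfrac14\,2^{-|J|/d}.\tag{3}
$$

In other words, a classifier of risk $\alpha$ gives away at least $d\log_2\frac1{4\alpha}$ training examples. The theorem bounds the number of queries and makes no claim about running time. Each traced example determines one coordinate of $S$, which leads to the following bound.

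**Corollary 1.** *Suppose that $A$ has expected population risk at most $\alpha$ under every $\mathcal D_\sigma$. Then*

$$
\sup_\sigma\mathrm{CMI}_{\mathcal D_\sigma}(A)\ \ge\ \sup_\sigma\sum_{i=1}^nI(W;S_i\mid\tilde Z)\ \ge\ d\log\frac1{4\alpha},\tag{4}
$$

*where the suprema range over all $q$ and $\sigma$.*

The right side does not depend on $n$, so additional data does not reduce the leakage. The middle expression shows that measuring information one selector at a time does not reduce it either. Theorem 2.1(b) follows by combining (4) with (1).

## 4 Matching upper bounds

### 4.1 Information in the weights

Boosting the predictor $B$ gives a classifier described by $O(d\log(1/\gamma))$ training examples. The general bound for compression schemes charges $\log(2n)$ nats for each of them [18]. We reduce the charge to a constant by drawing the examples at random from capped weights. The information spent in earlier rounds then controls the total weight of the ghost positions, and hence the cost of the next round.

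**Theorem 4.1.** *Let $\mathcal C$ have leave-one-out number at most $d$. Let $\gamma=\varepsilon+d/n\le1/2$ and $r=\lfloor4\log_2(4/\gamma)\rfloor+1$. There is a learner whose empirical risk is at most $\varepsilon$ on every realizable training set, and which satisfies*

$$
I\big(A(\tilde z_S,R);S\big)\le210\,dr
$$

*for every supersample $\tilde z$, realizable or not.*

This implies Theorem 2.1(a). For $\varepsilon=0$ it gives a consistent learner with CMI $O(d\log(n/d))$.

### 4.2 Information in the predictions on the supersample

The tracer of Theorem 3.1 queries inputs outside the supersample. The next result shows that this is necessary for a lower bound larger than order $d$.

**Theorem 4.2.** *Let $\mathcal C$ have leave-one-out number at most $d$, and let $n\ge3$. There is a deterministic learner, consistent with every realizable training set, such that $f\text{-}\mathrm{CMI}_{\mathcal D}(A)\le54d$ for every realizable $\mathcal D$.*

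For $\mathcal P_1$ and $\mathcal M_1$, consistent learning therefore needs only constant $f$-CMI, while the least possible CMI is $\Theta(\log n)$. The two measures are thus separated even after each is optimized over all learners.

## 5 Applications

### 5.1 Rates that can be certified

Fix any learner for $\mathcal P_d$ or $\mathcal M_d$, and let $\beta$ be the supremum of the right side of (1) over realizable distributions. The expected risk is always at most $\beta$, and the CMI is always at most $n\beta/3$. By (4), $n\beta/3\ge d\log\frac1{4\beta}$. Therefore

$$
\beta\ge\Big(\frac13-o(1)\Big)\frac dn\log\frac nd\qquad\text{as }n/d\to\infty .
$$

Theorem 4.1 attains this order. Meanwhile, the rate $O(d/n)$ is achievable by (2), and Theorem 4.2 certifies it through $f$-CMI.

The obstruction also applies to conditional PAC-Bayes bounds [12], whose prior $Q_{\tilde Z}$ may depend on the supersample. Their complexity term satisfies $\mathbb E\,\mathrm{KL}(P_{W\mid\tilde Z,S}\,\|\,Q_{\tilde Z})\ge\mathrm{CMI}_{\mathcal D}(A)$.

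### 5.2 Sample compression

A compression scheme of size $k$ encodes each realizable sample by at most $k$ of its examples and at most $k$ bits. A fixed decoder must recover from them a classifier consistent with the whole sample.

Alon et al. [2] proved that partial classes of VC dimension $d$ have schemes of size $O(d\log n)$ on samples of length $n$. Using results from communication complexity, they proved a lower bound of $(\log n)^{1-o(1)}$ for $d=1$. Pabbaraju [17] transferred that lower bound to multiclass classes. Theorem 3.1 gives the full order $d\log n$ by an elementary argument.

**Corollary 2.** *If $\mathcal P_d$ or $\mathcal M_d$ has a compression scheme of size $k\ge1$ for samples of length $n$, then*

$$
(n-k)\,2^{-k/d}\le4\big(k\log(2n+2)+\log2\big).
$$

*In particular, $k\ge(1-o(1))\,d\log_2n$ for fixed $d$ as $n\to\infty$.*

## 6 Related work

The closest work is that of Haghifam et al. [13]. Their lower bound concerns proper learners, whereas ours places no restriction on the output. They also show that a leave-one-out guarantee bounds the information in the losses on the supersample by $O(d\log n)$. Hanneke and Wang [14] obtain $O(d)$ for this quantity for binary VC classes, using a randomized majority of five learners. Theorem 4.2 extends their conclusion to predictions and to every class with a leave-one-out guarantee. Its learner is a majority of three, as studied by Aden-Ali et al. [1].

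Lower bounds on unconditional mutual information were proved by Bassily et al. [5] for thresholds, a class that has constant CMI. Attias et al. [3] prove CMI lower bounds in stochastic convex optimization and relate them to tracing. Their attack correlates the output weights with candidate examples. Ours has only black-box access to a classifier.

Several of our tools are borrowed. The hybrid argument of the tracer comes from traitor tracing [6, 8]. Paley tournaments are the classical explicit tournaments without small dominating sets [11]. The passage from $\mathcal P_d$ to $\mathcal M_d$ through private labels follows Pabbaraju [17]. The capped weights in Theorem 4.1 are a form of smooth boosting [4], and da Cunha et al. [9] analyzed boosting with subsampling as a randomized compression scheme.

## References

1. I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? COLT, 2024.
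2. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
3. I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. ICML, 2024.
4. B. Barak, M. Hardt, S. Kale. The uniform hardcore lemma via approximate Bregman projections. SODA, 2009.
5. R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. ALT, 2018.
6. D. Boneh, A. Sahai, B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. EUROCRYPT, 2006.
7. N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
8. B. Chor, A. Fiat, M. Naor. Tracing traitors. CRYPTO, 1994.
9. A. da Cunha, K. G. Larsen, M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. ALT, 2025.
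10. A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
11. R. L. Graham, J. H. Spencer. A constructive solution to a tournament problem. Canadian Mathematical Bulletin, 1971.
12. P. Grünwald, T. Steinke, L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. COLT, 2021.
13. M. Haghifam, G. K. Dziugaite, S. Moran, D. M. Roy. Towards a unified information-theoretic framework for generalization. NeurIPS, 2021.
14. S. Hanneke, J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
15. H. Harutyunyan, M. Raginsky, G. Ver Steeg, A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. NeurIPS, 2021.
16. D. Haussler, N. Littlestone, M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
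17. C. Pabbaraju. Multiclass learnability does not imply sample compression. ALT, 2024.
18. T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
19. T. Steinke, L. Zakynthinou. Open problem: Information complexity of VC learning. COLT, 2020.

## A Proofs

### A.1 Proof of Lemma 1

Let $g(V,S)=\frac13\sum_i(w_{i,1-S_i}-2w_{i,S_i})$, and let $\bar S$ be an independent copy of $S$. For fixed $V$, the expectation of $e^{g(V,\bar S)}$ is a product of factors

$$
\tfrac12\big(e^{(a-2b)/3}+e^{(b-2a)/3}\big),\qquad a,b\in[0,1].
$$

This expression is convex in $(a,b)$. Its values at the corners of the square are $1$, $e^{-1/3}$ and $\frac12(e^{1/3}+e^{-2/3})<1$. Hence $\mathbb E e^{g(V,\bar S)}\le1$, and the Donsker–Varadhan inequality gives $\mathbb E g(V,S)\le I(V;S)$. ∎

### A.2 Proof of Proposition 1

**VC dimension.** Fix $q$ and take one input from each block. Since $u\notin N(u)$, a table does not constrain its own label, so these $d$ inputs are shattered.

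Conversely, suppose that some concept is defined on $d+1$ distinct inputs. Two of them share a block, say $(q,j,u,t)$ and $(q,j,u',t')$. Their names differ, because a concept is defined on only one input with a given block and name. Without loss of generality $u'\in N(u)$. Every concept defined on both inputs then gives the second one the label $t(u')$, so the pair is not shattered.

**DS dimension.** A Boolean cube is a pseudo-cube, so the DS dimension is at least $d$. Consider a pseudo-cube on $k\ge2$ inputs. If one of its patterns had the label $\langle\sigma\rangle$ in some coordinate, its neighbor in another coordinate would have that label too. Both patterns would then come from the same concept, which is impossible.

So all patterns are binary. A nonempty set of binary patterns closed under flipping each coordinate is the whole cube. The inputs are therefore shattered by $\mathcal P_d$, and $k\le d$.

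**Leave-one-out number.** If a training label has the form $\langle\sigma\rangle$, let $B$ output the corresponding concept. Otherwise, on input $(q,j,u,t)$, it looks for a training example with the same $q$ and $j$ whose name $u'$ satisfies $u'=u$ or $u\in N(u')$. It copies that example's label in the first case and reads its table in the second. If there is no such example, it predicts $0$.

Consider a realizable sequence. If it contains a label $\langle\sigma\rangle$, a mistake is possible only when the sole example with this label is left out. If it does not, then of any two examples in the same block at least one is predicted correctly. There is thus at most one mistake per block. ∎

### A.3 Proof of Theorem 3.1

Let $j_p$ and $u_p$ be the block and the name at position $p$. These variables are uniform, mutually independent, and independent of $(\sigma,S,R)$. Let $P_j=\{p:j_p=j\}$, and let $T_j\subseteq P_j$ be the training positions in block $j$. Write $\mathbb E_v$ for the average over $v\in\mathbb F_q$. Define

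$$
g_j(v)=\mathbf 1\{h_W(x_\sigma(j,v))=1\},\qquad e_j(v)=|g_j(v)-\sigma_j(v)|.
$$

The classifier errs whenever $e_j(v)=1$, so

$$
\mathcal L(W)\ge\frac1d\sum_j\mathbb E_v\,e_j(v).\tag{5}
$$

For a set $G$ of positions, put

$$
b_G(v)=\prod_{p\in G}\big(1-\chi(v-u_p)\big),\qquad\nu(G)=\mathbb E_v\,b_G(v),\qquad\mu_j(G)=\mathbb E_v\big[e_j(v)\,b_G(v)\big].
$$

We have $0\le b_G\le2^{|G|}$, and $b_G$ vanishes on $\bigcup_{p\in G}N(u_p)$. For $G\subseteq P_j$, one can think of $\mu_j(G)$ as the error rate on the names that are missing from all tables in $G$. Set $\eta=1/(48n)$.

**Lemma 2.** *There is a constant $C(n,d)$, independent of $q$ and of the learner, such that the following hold together with probability at least $1-C(n,d)/q$:*

- *(i) $\nu(G)\le2$ for every $G$;*
- *(ii) $|\mu_j(G\cup\{p\})-\mu_j(G)|\le\eta$ for every $j$, every $G$ and every ghost position $p\notin G$;*
- *(iii) $\mu_j(T_j)\ge\frac12-\eta$ for every $j$.*

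*Proof.* Condition on $S$ and on all the blocks $j_p$. The number of inequalities depends only on $n$ and $d$. By Chebyshev's inequality and a union bound, it suffices to show that each relevant deviation has second moment $O_n(1/q)$. For uniform $u\in\mathbb F_q$ we use the standard identities

$$
\mathbb E_u\,\chi(v-u)=0,\qquad\mathbb E_u\big[\chi(v-u)\chi(v'-u)\big]=\mathbf 1\{v=v'\}-\frac1q.\tag{6}
$$

(i) By (6) and the independence of the names, $\mathbb E\,b_G(v)=1$ and $\mathbb E\,b_G(v)^2\le2^{|G|}$. For $v\ne v'$ we have $\mathbb E[b_G(v)b_G(v')]=(1-1/q)^{|G|}\le1$. Hence

$$
\mathbb E(\nu(G)-1)^2\le2^{|G|}/q.\tag{7}
$$

(ii) Condition further on $\sigma$, $R$ and all names except $u_p$. Since $p$ is a ghost position, this fixes $W$, and with it the function $a=e_jb_G$. The difference in question equals $-\mathbb E_v[a(v)\chi(v-u_p)]$. By (6), its second moment is

$$
\frac1{q^2}\Big(\sum_va(v)^2-\frac1q\Big(\sum_va(v)\Big)^2\Big)\le\frac{16^n}q .
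$$

(iii) Let

$$
\xi(v)=e_j(v)-\tfrac12=(1-2\sigma_j(v))\big(g_j(v)-\tfrac12\big).
$$

Let $V$ be the set of $v$ lying outside $\{u_p\}\cup N(u_p)$ for every $p\in T_j$. The function $b_{T_j}$ equals $2^{|T_j|}$ on $V$. Outside $V$ it vanishes, except possibly at the at most $n$ training names. Therefore

$$
\mu_j(T_j)-\frac12=\frac{\nu(T_j)-1}2+\frac{2^{|T_j|}}q\sum_{v\in V}\xi(v)+\rho,\qquad|\rho|\le\frac{n2^n}q.\tag{8}
$$

The first term is controlled by (7). For the second, condition on all names, on $R$, and on all bits of $\sigma$ other than $\sigma_j|_V$. This fixes the training set and hence $W$. The bits $\sigma_j(v)$, $v\in V$, remain independent and uniform. The prediction $g_j(v)$ depends on them only through the table $\sigma_j|_{N(v)}$.

Take distinct $v,v'\in V$, labeled so that $v\notin N(v')$. Since also $v\notin N(v)$, the bit $\sigma_j(v)$ enters $\xi(v)\xi(v')$ only through the factor $1-2\sigma_j(v)$. So $\mathbb E[\xi(v)\xi(v')]=0$. The second term of (8) thus has second moment at most $4^n/(4q)$, which completes the proof. ∎

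**Estimating $\mu_j(G)$.** The tracer knows $\sigma$ and all the names, so it can compute $b_G$ and $\nu(G)$. It obtains $e_j(v)$ with one query to $h_W$. To estimate $\mu_j(G)$, it draws $\lceil2\eta^{-2}\log(64n^2/\delta)\rceil$ fresh values $v$ with probability proportional to $b_G(v)$. It sets $\hat\mu_j(G)$ to $\nu(G)$ times the average of $e_j$ over these values, or to $0$ if $\nu(G)=0$.

When (i) holds, Hoeffding's inequality gives $|\hat\mu_j(G)-\mu_j(G)|\le\eta$, except with probability $\delta/(32n^2)$.

**The tracer.** For each block $j$, start with $J_j=\emptyset$ and repeat the following steps as long as $J_j\ne P_j$.

1. List $P_j\setminus J_j$ as $p_1,\dots,p_\ell$, and put $G_s=J_j\cup\{p_1,\dots,p_s\}$ for $0\le s\le\ell$.
2. Compute $\hat\mu_j(G_0),\dots,\hat\mu_j(G_\ell)$.
3. If $\hat\mu_j(G_s)-\hat\mu_j(G_{s-1})>3\eta$ for some $s$, add the first such $p_s$ to $J_j$. Otherwise stop working on this block.

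The output is $J=\bigcup_jJ_j$. The number of estimates is at most $\sum_j|P_j|(|P_j|+1)\le16n^2$, which gives the query bound.

**Analysis.** Take $q\ge2C(n,d)/\delta$. With probability at least $1-\delta$, the conclusions of Lemma 2 hold and every estimate is accurate to within $\eta$. Assume this event.

A position is added only if the corresponding increment of $\mu_j$ exceeds $\eta$. By (ii), it is a training position.

There are at most $n$ ghost positions, so (ii) and (iii) give $\mu_j(P_j)\ge\frac12-(n+1)\eta$. When the work on block $j$ ends, either $J_j=P_j$, or each of the at most $2n$ increments of $\mu_j$ from $J_j$ to $P_j$ is at most $5\eta$. In both cases

$$
2^{|J_j|}\,\mathbb E_v\,e_j(v)\ \ge\ \mu_j(J_j)\ \ge\ \tfrac12-(11n+1)\eta\ \ge\ \tfrac14 .
$$

By (5) and convexity,

$$
\mathcal L(W)\ge\frac1{4d}\sum_j2^{-|J_j|}\ge\frac14\,2^{-|J|/d}.\qquad∎
$$

### A.4 Proof of Corollary 1

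The first inequality in (4) holds because the $S_i$ are independent given $\tilde Z$.

For the second, fix $\delta\in(0,1/2)$, take $q$ as in Theorem 3.1, and let $\sigma$ be uniform. Let $\Omega$ be the event in that theorem and put $M=|J|\mathbf 1_\Omega$. By (3),

$$
2^{-M/d}\le4\mathcal L(W)+\mathbf 1_{\Omega^c}.
$$

Taking expectations and applying Jensen's inequality gives $\mathbb EM\ge d\log_2\frac1{4\alpha+\delta}$.

Set $\hat S_i=b$ if $(i,b)$ is the only position of pair $i$ in $J$, and $\hat S_i=\bot$ if there is no such $b$. On $\Omega$, exactly $|J|$ of the $\hat S_i$ differ from $\bot$, and all of these equal $S_i$. Let $E_i=\mathbf 1\{\hat S_i=1-S_i\}$, so that $\Pr[E_i=1]\le\delta$. With $h_b$ denoting binary entropy,

$$
H(S_i\mid\hat S_i)\le H(E_i)+H(S_i\mid\hat S_i,E_i)\le h_b(\delta)+\Pr[\hat S_i=\bot]\log2 .
$$

The selector $S_i$ is independent of $(\tilde Z,\sigma)$. The guess $\hat S_i$ is computed from $(W,\tilde Z,\sigma)$ and independent randomness. By data processing,

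$$
I(W;S_i\mid\tilde Z,\sigma)=I(W,\tilde Z,\sigma;S_i)\ge I(\hat S_i;S_i)\ge\Pr[\hat S_i\ne\bot]\log2-h_b(\delta).
$$

Summing over $i$ yields

$$
\sum_iI(W;S_i\mid\tilde Z,\sigma)\ge d\log\frac1{4\alpha+\delta}-n\,h_b(\delta).
$$

The left side is an average over $\sigma$, so it is at most the middle term of (4). Let $\delta\to0$. ∎

### A.5 Proof of Theorem 2.1

Part (a) follows from Theorem 4.1. For part (b), use the classes of Definition 3.1, whose dimensions are given by Proposition 1.

Let $A$ have expected empirical risk at most $\varepsilon$ under every realizable distribution, and write $\kappa d$ for the supremum of its CMI over these distributions. By (1), its expected population risk is always at most

$$
2\varepsilon+3\kappa d/n\le3\gamma(1+\kappa)\le3\gamma e^{\kappa}.
$$

Corollary 1 gives $\kappa\ge\log\frac1{12\gamma}-\kappa$, which is the claim. ∎

### A.6 Proof of Theorem 4.1

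Put $m=16d$ and $k=\max\{35dr,\lceil\varepsilon n\rceil\}$. Then $k\ge\gamma n/2$. If $k>n$, then $k=35dr$, and a learner that memorizes the training set has information at most $n\log2\le35dr$. From now on assume $k\le n$.

**The learner.** It builds classifiers $h_1,\dots,h_r$. Let $a_t(i)$ be the number of classifiers among $h_1,\dots,h_t$ that err on the $i$-th training example. For an integer $\tau$, define

$$
\Lambda_t(\tau)=\sum_{i=1}^n\min\{1,2^{a_t(i)-\tau}\},
$$

and let $\tau_t$ be the largest integer with $\Lambda_t(\tau_t)\ge k$. In particular, $\tau_0=\lfloor\log_2(n/k)\rfloor$. We have $\Lambda_t(\tau)\le2\Lambda_t(\tau+1)$ and $\Lambda_t(\tau)\le\Lambda_{t+1}(\tau)\le\Lambda_t(\tau-1)$. These imply

$$
k\le\Lambda_t(\tau_t)<2k,\qquad\tau_{t+1}\in\{\tau_t,\tau_t+1\}.\tag{9}
$$

Let $D_t$ be the distribution on training indices proportional to $\min\{1,2^{a_t(i)-\tau_t}\}$. Call a sequence of $m$ indices *good* if $B$, trained on the corresponding examples, has error at most $1/8$ under $D_t$.

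If good sequences have probability at least $1/2$ under $D_t^m$, draw $U_{t+1}$ from $D_t^m$ conditioned on being good. Otherwise draw it from $D_t^m$. Let $h_{t+1}$ be the output of $B$ on $U_{t+1}$. In both cases, the law of $U_{t+1}$ is pointwise at most $2D_t^m$. On a realizable training set the first case always applies, by (2) and Markov's inequality.

The final classifier predicts the label chosen by more than half of $h_1,\dots,h_r$, and a fixed default label if there is none. Call an example *bad* if at least $r/2$ of these classifiers err on it. The vote is correct on every example that is not bad. If $k=35dr$ and there are fewer than $k$ bad training examples, the learner also stores them and overrides the vote on their inputs with their labels. Any conflicts are resolved by a fixed rule.

**Empirical risk.** Suppose that the training set is realizable. For integers $a$, let $\phi(a)=2^a$ if $a\le0$ and $\phi(a)=1+a$ if $a\ge0$. Then

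$$
\phi(a+1)-\phi(a)=\min\{1,2^a\},\qquad\phi(a)\ge\max\{0,1+a\}.
$$

Define the potential

$$
\Psi_t(\tau)=k\tau+\sum_i\phi(a_t(i)-\tau).
$$

Since $\Psi_t(\tau+1)-\Psi_t(\tau)=k-\Lambda_t(\tau+1)$, the integer $\tau_t$ minimizes $\Psi_t$. Because $U_{t+1}$ is good, (9) gives

$$
\Psi_{t+1}(\tau_{t+1})\le\Psi_{t+1}(\tau_t)\le\Psi_t(\tau_t)+\tfrac18\Lambda_t(\tau_t)\le\Psi_t(\tau_t)+\tfrac k4 .
$$

Initially, $\Psi_0(\tau_0)\le k(\log_2(n/k)+2)\le k(\log_2(4/\gamma)+1)<k(r/4+1)$. Hence $\Psi_r(\tau_r)<k(1+r/2)$.

On the other hand, $k$ bad training examples would force

$$
\Psi_r(\tau_r)\ge k\tau_r+k(1+r/2-\tau_r)=k(1+r/2).
$$

So there are at most $k-1$ of them. If $k=35dr$, they are all corrected and the empirical risk is zero. Otherwise $k-1<\varepsilon n$, and the empirical risk is below $\varepsilon$.

**Information in the boosting rounds.** Fix any $\tilde z$, and record each sampled index $i$ as the position $(i,S_i)$. Let

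$$
\Pi_t=(\tau_0,U_1,\dots,\tau_{t-1},U_t).
$$

This transcript determines $h_1,\dots,h_t$, and hence the error counts $a_t(p)$ at all $2n$ positions $p$. We prove by induction that $I(\Pi_t;S)\le35dt$. The transcript $\Pi_0$ is empty.

Let $t<r$ and $V=(\Pi_t,\tau_t)$. By (9), $\tau_t$ takes at most two values given $\Pi_t$, so

$$
I(V;S)\le35dt+\log2\le k .
$$

The weights $w_p=\min\{1,2^{a_t(p)-\tau_t}\}$ are a function of $V$. Let $\Lambda$ and $\Lambda'$ be their sums over the training and ghost positions. We have $k\le\Lambda<2k$, so Lemma 1 gives $\mathbb E\Lambda'\le4k+3k=7k$.

Let $Q_V$ be the distribution on all $2n$ positions proportional to $w$. It depends only on $V$. Given $(V,S)$, the density of $U_{t+1}$ with respect to $Q_V^m$ is at most $2(1+\Lambda'/\Lambda)^m$. Using Jensen's inequality in the last step,

$$
\begin{aligned}
I(U_{t+1};S\mid V)&\le\mathbb E\,\mathrm{KL}\big(P_{U_{t+1}\mid V,S}\,\|\,Q_V^m\big)\\
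&\le\log2+m\,\mathbb E\log(1+\Lambda'/k)\le\log2+16d\log8 .
\end{aligned}
$$

The round therefore adds at most $(2+48d)\log2\le35d$ nats, which completes the induction. If $k>35dr$, the output is a function of $\Pi_r$ and the proof is finished.

**Information in the stored examples.** Suppose that $k=35dr$. Let $F$ be the indicator that fewer than $k$ training examples are bad, and put $V=(\Pi_r,F)$. Then $I(V;S)\le k+\log2$.

The set $\mathcal B$ of bad positions in $\tilde z$ is a function of $V$. Lemma 1 with $w_p=F\,\mathbf 1\{p\in\mathcal B\}$ gives

$$
\mathbb E\big[F\,|\mathcal B|\big]\le k+2k+3(k+\log2).
$$

Given $V$, the stored positions form a subset of $\mathcal B$, and this subset is empty when $F=0$. Its conditional entropy is thus at most $\mathbb E[F|\mathcal B|]\log2$. The output is determined by $V$ and this subset, so

$$
I(W;S)\le k+\log2+(6k+3\log2)\log2\le6k=210dr.\qquad∎
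$$

### A.7 Proof of Theorem 4.2

We may assume that $B$ returns the training label on inputs that occur in its training set, since this creates no mistakes on realizable sequences. Split $[n]$ into three fixed parts of size at least $\lfloor n/3\rfloor$, and train $B$ on each part to obtain $h_1,h_2,h_3$.

On a training input, the learner predicts the training label. Elsewhere it predicts a label chosen by at least two of $h_1,h_2,h_3$, or a fixed label $y_0$ if there is none.

Fix a realizable $\tilde z$. The three classifiers depend on disjoint coordinates of $S$, so they are independent. Fix a position $p$ with example $(x,y^*)$, and let $F_p$ be the prediction at $x$. Put

$$
\pi_y=\sum_{a=1}^3\Pr_S[h_a(x)=y],\qquad Q_p=\sum_{y\ne y^*}\pi_y .
$$

A wrong prediction requires two wrong classifiers. Markov's inequality and independence therefore give

$$
\Pr[F_p\ne y^*]\le\min\{Q_p/2,\ Q_p^2\}.
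$$

For $y\notin\{y^*,y_0\}$, predicting $y$ requires two votes for $y$, so $\Pr[F_p=y]\le\pi_y^2$.

We bound the entropy of $F_p$ using $-s\log s\le1-s$ for the label $y^*$ and $-s\log s\le\sqrt s$ for every other label:

$$
H(F_p)\le\frac{Q_p}2+Q_p+\sum_{y\ne y^*}\pi_y\le3Q_p .
$$

Now average over $\tilde Z$. Given $S$, the example at $p$ either belongs to the training set of $h_a$ or is independent of it. In the first case $h_a$ is correct on it. In the second, (2) bounds the error probability by $d/(\lfloor n/3\rfloor+1)\le3d/n$. Hence $\mathbb EQ_p\le9d/n$, and

$$
f\text{-}\mathrm{CMI}_{\mathcal D}(A)\le\sum_pH(F_p\mid\tilde Z)\le2n\cdot3\cdot\frac{9d}n=54d.\qquad∎
$$

### A.8 Proof of Corollary 2

We may assume $k<n$. Fix $\delta\in(0,1/2)$, and take $q$ large enough for Theorem 3.1 with training size $k$. Draw $\sigma$ uniformly and then $n$ examples from $\mathcal D_\sigma$.

A description consists of a sequence of at most $k$ indices and a string of at most $k$ bits. There are at most $K=(n+1)^k2^{k+1}$ descriptions. Fix one, and choose a set of $k$ indices containing those that it uses. The decoded classifier is the output of a learner trained on these $k$ examples. By Theorem 3.1, its risk is at least $\rho=2^{-k/d}/4$, except with probability $\delta$.

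Given $\sigma$, the other $n-k$ examples are independent of this classifier. It is therefore consistent with the sample with probability at most $\delta+e^{-\rho(n-k)}$. Some description is always consistent, so

$$
1\le K\big(\delta+e^{-\rho(n-k)}\big).
$$

Letting $\delta\to0$ gives $\rho(n-k)\le\log K$, which is the stated inequality. ∎
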